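\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}

\title{An Accelerated Regularized Alternating Least Squares Algorithm\\ That Converges Quadratically for Every Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized alternating least squares (RALS) algorithm is known to converge when its iterates are bounded, at a rate that depends on an unknown Kurdyka--{\L}ojasiewicz exponent. We give an accelerated version for which both restrictions disappear. It combines regularized sweeps, Aitken--Steffensen updates and extrapolation in a decreasing regularization parameter. For every tensor, every rank and almost every starting point, the fitted tensors converge R-quadratically, and accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ sweeps. This includes singular and nonisolated solutions, and tensors that have no best approximation. If the initial residual is close enough to its infimum, the limit is a best approximation of the prescribed border rank. In contrast, we prove that on a set of tensors of positive measure, RALS cannot approach the infimum even linearly, whatever its parameters, and neither can any method that descends along straight segments. The construction also gives a first-order method that converges quadratically on every coercive real-analytic function.
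\end{abstract}

\noindent\textbf{Key words.} alternating least squares, Aitken--Steffensen acceleration, swamp, border rank, Puiseux series

\noindent\textbf{AMS subject classifications.} 15A69, 65B05, 65K10

\section{Introduction}
Let $\T\in\R^{I\times J\times K}$ and let $r$ be a positive integer. The canonical polyadic approximation problem is
\begin{equation}\label{problem}
\text{minimize}\quad f(x)=\frac12\|\T-\Phi(x)\|^2,\qquad \Phi(x)=\sum_{s=1}^r a_s\circ b_s\circ c_s,
\end{equation}
where $x\in\R^N$, $N=r(I+J+K)$, collects the vectors $a_s\in\R^I$, $b_s\in\R^J$ and $c_s\in\R^K$. The infimum can fail to be attained on a set of tensors of positive measure \cite{silva}. In that case every minimizing sequence is unbounded. The natural target is then a nearest tensor of \emph{border rank} at most $r$, that is, a nearest point in the closure of $\Phi(\R^N)$.

The standard method for (\ref{problem}) is alternating least squares (ALS) \cite{carroll,harshman}. It suffers from long stretches of slow progress, called swamps \cite{mohlenkamp,paatero}. The regularized algorithm RALS \cite{li,navasca} adds a proximal term to each subproblem in order to shorten them. Wang, Navasca and Kindermann \cite{wang} used the Kurdyka--{\L}ojasiewicz (KL) framework of \cite{attouch} to show that a bounded RALS sequence converges, with a linear or sublinear rate according to the KL exponent. They also proposed an Aitken--Steffensen update, and their fastest variant of RALS combined it with a regularization parameter that decreases to zero. They asked for a guarantee that acceleration is effective, for an explanation of the benefit of a vanishing parameter, and for a link between convergence theory and swamps.

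The fast rates that we know of for iterative methods for (\ref{problem}) all require a solution that exists and is nondegenerate. ALS converges linearly under a rank condition on the Hessian \cite{uschmajew}, and explicit rates are known for orthogonal and incoherent decompositions \cite{hu}. Without such conditions it can be sublinear \cite{espig}. Analyses of Nesterov and Anderson acceleration \cite{desterck,lerman} improve the factor of an iteration that already converges linearly. Newton-type methods (see \cite{tuller}) lose their usual quadratic rate at degenerate solutions. Diverging components have been treated by replacing small groups of them with block terms \cite{stegeman}. In general smooth optimization, Davis, Drusvyatskiy and Jiang \cite{davis} beat the KL rate with $O(\log^2(1/\varepsilon))$ gradient steps, assuming fourth-order growth and a constant rank condition.

In this paper we show that Aitken--Steffensen updates and a vanishing parameter, suitably combined, give quadratic convergence with no assumption on the tensor. For almost every starting point, our algorithm has a finite initial phase, after which every iteration uses the same number of sweeps and
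\[
\|\Phi(x^{(k)})-\X^*\|\le 2\cdot4^{-2^k}.
\]
The limit $\X^*$ has border rank at most $r$ and satisfies a stationarity condition. It is a best approximation if the starting point lies in a sufficiently low sublevel set of $f$ (Theorem~\ref{main}). The factors need not be bounded, and the KL exponent does not affect the order of convergence. The result extends to other tensor formats and to all coercive analytic objectives (Theorem~\ref{general}).

We also prove that the usual remedies cannot achieve this. At a degenerate limit of full multilinear rank, the excess residual of RALS is never $O(n^{-1-\eta})$ with $\eta>0$, however the parameters are chosen. A similar obstruction holds for every method that descends along straight segments (Corollary~\ref{slow}).

The construction draws on several known ideas. The path that we follow belongs to the probability-one homotopy of Chow, Mallet-Paret and Yorke \cite{chow}. Extrapolating a path in a fractional power of its parameter is the power series endgame of Morgan, Sommese and Wampler \cite{morgan}, which is the closest earlier work. The same device gives superlinear interior point methods for degenerate complementarity problems \cite{stoer}. Our corrector is the regularized extrapolation of Scieur, d'Aspremont and Bach \cite{scieur} with a particular weight. Quadratic convergence at isolated multiple roots can also be restored by deflation \cite{lecerf}. For polynomial problems, elimination methods reach a $\log\log(1/\varepsilon)$ dependence at a cost exponential in $N$ \cite{renegar}, and we do not claim a better worst-case dependence on $N$. What is new is that a descent iteration made of sweeps attains this order from almost every starting point, for arbitrary singularities, including those at infinity.

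Section 2 introduces the sweeps and Section 3 the accelerated algorithm. Section 4 proves the lower bounds in swamps. Section 5 proves global and quadratic convergence, and Section 6 discusses what remains open. Appendix A contains the local analysis of the Aitken--Steffensen update.

\section{The RALS algorithm for tensor approximation}
We write $x=(A,B,C)$, where the factor matrices have columns $a_s$, $b_s$ and $c_s$. Vectors and tensors carry the Euclidean norm, and derivatives carry the induced operator norm. With $\odot$ denoting the Khatri--Rao product, the matricizations of $\X=\Phi(x)$ are
\begin{equation}\label{unfold}
X_{(1)}=A(C\odot B)^T,\qquad X_{(2)}=B(C\odot A)^T,\qquad X_{(3)}=C(B\odot A)^T.
\end{equation}
For a center $z=(A_0,B_0,C_0)$ and $\lambda>0$, put
\[
F_\lambda(x)=f(x)+\frac\lambda2\|x-z\|^2.
\]
A \emph{sweep} $S_\lambda(x)=(A_+,B_+,C_+)$ minimizes $F_\lambda$ over the three factors in turn:
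\begin{equation}\label{sweep}
\begin{aligned}
A_+&=(T_{(1)}W_1+\lambda A_0)(W_1^TW_1+\lambda \mathbf I)^{-1},& W_1&=C\odot B,\\
B_+&=(T_{(2)}W_2+\lambda B_0)(W_2^TW_2+\lambda \mathbf I)^{-1},& W_2&=C\odot A_+,\\
C_+&=(T_{(3)}W_3+\lambda C_0)(W_3^TW_3+\lambda \mathbf I)^{-1},& W_3&=B_+\odot A_+.
\end{aligned}
\end{equation}
The RALS algorithm of \cite{li,navasca,wang} applies (\ref{sweep}) and moves the center to the current iterate before each sweep. Our algorithm applies the same formulas but keeps the center at the starting point $z$. The fixed points then lie on an algebraic curve as $\lambda$ varies, which makes extrapolation in $\lambda$ possible.

We need two standard properties of the sweep; compare \cite{uschmajew,wang}.

\begin{lemma}\label{basic}
The map $(\lambda,x)\mapsto S_\lambda(x)$ is rational and smooth on $(0,\infty)\times\R^N$.
\begin{enumerate}
\item[(i)] Along the sequence $S_\lambda^n(x)$, the function $F_\lambda$ is nonincreasing and $\nabla F_\lambda$ tends to zero.
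\item[(ii)] Every critical point $\xi$ of $F_\lambda$ is a fixed point of $S_\lambda$. If $\nabla^2F_\lambda(\xi)$ is invertible, so is $\mathbf I-S_\lambda'(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{sweep}). Each subproblem is $\lambda$-strongly convex, so
\[
F_\lambda(x)-F_\lambda(S_\lambda(x))\ge\frac\lambda2\|S_\lambda(x)-x\|^2.
\]
Hence the steps tend to zero, and the iterates are bounded because $F_\lambda$ is coercive. Each partial gradient vanishes just after its block is updated, and $\nabla F_\lambda$ is Lipschitz on bounded sets. This proves (i).

A critical point solves all three subproblems and is therefore fixed. Let $H=\nabla^2F_\lambda(\xi)$ and let $M$ be its block lower triangular part. The diagonal blocks are positive definite, so $M$ is invertible. Differentiating the three optimality conditions gives $MS_\lambda'(\xi)+H-M=0$. Thus $\mathbf I-S'_\lambda(\xi)=M^{-1}H$.
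\end{proof}

\section{Acceleration of the RALS algorithm}
We extrapolate twice: along the sweeps at a fixed $\lambda$, and along the parameter $\lambda$ itself.

The classical vector forms of the Aitken--Steffensen formula invert a matrix of successive differences, and their quadratic convergence is proved under a uniform independence assumption on these differences \cite{jbilou}. As noted in \cite{wang}, the matrix may be singular. We therefore use a regularized form. Given $y$, let $y_0=y$, and let $y_{j+1}=S_\lambda(y_j)$ and $\Delta_j=y_{j+1}-y_j$ for $0\le j\le N$. If $\Delta_0=0$, put $E_\lambda(y)=y$. Otherwise put
\begin{equation}\label{aitken}
E_\lambda(y)=\sum_{j=0}^Nw_jy_j,\qquad
w=\mathop{\arg\min}_{w_0+\dots+w_N=1}\ \Big\|\sum_{j=0}^Nw_j\Delta_j\Big\|^2+\|\Delta_0\|^4\|w\|^2 .
\end{equation}
This update is always defined. It costs $N+1$ sweeps and one linear least squares problem. For $N=1$ and without the last term, it is Aitken's $\Delta^2$ formula. Appendix A shows that $E_\lambda$ converges quadratically near a nondegenerate critical point $\xi(\lambda)$ of $F_\lambda$.

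The guaranteed region of convergence shrinks like a power of $\lambda$. To pass from $\lambda$ to $\lambda^2$, we must predict $\xi(\lambda^2)$ with that accuracy, even though $\xi(\lambda)$ may tend to infinity. We will see that $t\mapsto t^\ell\xi(t^\ell)$ is analytic at $t=0$ for a suitable integer $\ell$. So we write $\lambda=\tau^\ell$, interpolate this function near $t=\tau$, and evaluate the interpolant at $t=\tau^2$. The \emph{level} $\ell$ is not known in advance, and the algorithm raises it whenever a step is rejected. Steps are monitored through
\[
\Theta(x)=\Big(\Phi(x),\ \frac{x}{1+\|x\|}\Big),
\]
which can converge even when the factors diverge.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Quadratic acceleration of RALS (RALS-Q)
\smallskip\hrule\smallskip
\noindent\textbf{Input:} a tensor $\T$, a number $r$ of components, and a starting point $z\in\R^N$.\\
\textbf{Output:} a sequence of points $x=(A,B,C)$.
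\begin{enumerate}
\item Set $x=z$, $\tau=1/4$ and $\ell=0$.
\item \emph{Restart.} Increase $\ell$ by one. Set $\lambda=\tau^\ell$, $m=\ell^2$ and $q=\lceil\log_2(2\ell^3)\rceil$. Replace $x$ by $S_\lambda(x)$ until $\|\nabla F_\lambda(x)\|\le\lambda^\ell$.
\item \emph{Sample.} For $0\le i<m$, set $t_i=\tau(1-i\lambda^\ell)$, $\mu_i=t_i^\ell$ and $u_i=E_{\mu_i}^q(x)$.
\item \emph{Extrapolate.} Let $P$ be the polynomial of degree less than $m$ with $P(t_i)=\mu_iu_i$ for all $i$. Set $y=E_{\lambda^2}^q\big(P(\tau^2)/\lambda^2\big)$.
\item \emph{Test.} If
\begin{equation}\label{test}
\begin{gathered}
\|\nabla F_{\lambda^2}(y)\|\le\lambda^{2\ell},\qquad F_{\lambda^2}(y)\le F_\lambda(x),\\
\|\Theta(y)-\Theta(x)\|+\lambda^2\|y-z\|^2\le\tau,
\end{gathered}
\end{equation}
replace $(x,\tau,\lambda)$ by $(y,\tau^2,\lambda^2)$ and go to Step 3. Otherwise go to Step 2.
\end{enumerate}
\hrule\bigskip

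Here $E^q$ denotes $q$ successive updates. We call one pass through Steps 3--5 an \emph{iteration}. It uses at most $(m+1)q(N+1)$ sweeps, a number that depends only on $N$ and $\ell$.

The algorithm is well defined. Step 2 terminates by Lemma~\ref{basic}, and the nodes $t_i$ are distinct and positive because $m\lambda^\ell\le\ell^24^{-\ell^2}\le1/4$. The current value $F_\lambda(x)$ is not increased by a sweep, by an accepted iteration, or by a decrease of $\lambda$. Hence, at all times,
\begin{equation}\label{invariant}
f(x)\le F_\lambda(x)\le f(z).
\end{equation}

\section{Descent methods in a swamp}
Before analyzing Algorithm 1, we show why simpler schemes are slow. We call a tensor \emph{degenerate} if it has border rank at most $r$, has rank greater than $r$, and all three of its matricizations have rank $r$. The standard example for $r=2$ is
\[
e_2\circ e_1\circ e_1+e_1\circ e_2\circ e_1+e_1\circ e_1\circ e_2 .
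\]
It is known that the normalized factors become linearly dependent as such a tensor is approached \cite{krijnen}. We show that a polynomial arc can make little progress towards this dependence unless it also moves the fitted tensor.

\begin{theorem}\label{barrier}
Let $\X^*$ be degenerate, and let $\Phi(x^{(n)})\to\X^*$. Suppose that $x^{(n)}$ is joined to $x^{(n+1)}$ by a polynomial arc $\gamma_n:[0,1]\to\R^N$ of degree at most $d$, and that $\Phi(\gamma_n(t))$ has degree at most $\kappa$ in $t$, where $d,\kappa\ge1$. Put
\[
\delta_n=\max_{0\le t\le1}\|\Phi(\gamma_n(t))-\Phi(x^{(n)})\|.
\]
Then $\sum_n\delta_n^{1/\kappa}=\infty$.
\end{theorem}
\begin{proof}
Let the columns of $U_1,U_2,U_3$ be orthonormal bases of the column spaces of the matricizations of $\X^*$. Replace $(A,B,C)$ by $(U_1^TA,U_2^TB,U_3^TC)$. This increases neither the degrees nor $\delta_n$, and it replaces $\X^*$ by its core, which is again degenerate. So we may assume that $I=J=K=r$. Define
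\[
D(x)=\det A\,\det B\,\det C .
\]
Choose $\eta>0$ such that every complex tensor within $2\eta$ of $\X^*$ has three matricizations of rank $r$. By (\ref{unfold}), $D(x)\ne0$ for every complex $x$ with $\|\Phi(x)-\X^*\|\le2\eta$.

Suppose that $\sum_n\delta_n^{1/\kappa}<\infty$. Norms on polynomials of degree at most $\kappa$ are equivalent, so there is a constant $c_\kappa$ with
\[
\|\Phi(\gamma_n(t))-\Phi(x^{(n)})\|\le c_\kappa\delta_n\max(1,|t|)^\kappa\qquad(t\in\mathbb C).
\]
Put $R_n=(\eta/(c_\kappa\delta_n))^{1/\kappa}\in(0,\infty]$. For large $n$ we have $R_n\ge2$, and the polynomial $D(\gamma_n(t))$ has no zero in $|t|<R_n$. Its degree is at most $3rd$. Factoring it over its zeros $\zeta$ gives
\[
\frac{|D(x^{(n+1)})|}{|D(x^{(n)})|}=\prod_\zeta\Big|1-\frac1\zeta\Big|\ge\Big(1-\frac1{R_n}\Big)^{3rd}.
\]
Since $\sum_n1/R_n<\infty$, the numbers $|D(x^{(n)})|$ are bounded away from zero for large $n$.

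For such $n$, rescale the columns of $x^{(n)}=(A,B,C)$ so that $B$ and $C$ have unit columns, without changing $\X=\Phi(x^{(n)})$ or $D$. Oppenheim's inequality \cite{horn} states that $\det(Y*Z)\ge\det Y\prod_sZ_{ss}$ for positive semidefinite $Y$ and $Z$, where $*$ is the entrywise product. Therefore
\[
\det\big(X_{(1)}X_{(1)}^T\big)=(\det A)^2\det\big((B^TB)*(C^TC)\big)\ge(\det A\,\det B)^2=\frac{D(x^{(n)})^2}{(\det C)^2}.
\]
The left side is bounded, so $|\det C|$ is bounded away from zero. As $C$ has unit columns, $C^{-1}$ is bounded. Then $(B\odot A)^T=C^{-1}X_{(3)}$ is bounded, and so is $A$. A convergent subsequence of the rescaled factors shows that $\X^*$ has rank at most $r$, which is a contradiction.
\end{proof}

\begin{corollary}\label{slow}
(i) Let $x^{(n)}$ be generated by RALS with arbitrary parameters $\lambda_n\ge0$, which includes ALS. If $\Phi(x^{(n)})$ has a degenerate limit point, then there is no $\eta>0$ for which
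\[
f(x^{(n)})-\lim_{j\to\infty} f(x^{(j)})=O(n^{-1-\eta}).
\]
(ii) Suppose that the best approximation $\X^*$ of $\T$ of border rank at most $r$ is unique and degenerate. Then there is $\beta>0$ with the following property. If each $x^{(n)}$ is joined to $x^{(n+1)}$ by a polynomial arc of degree at most $d$ on which $f\le f(x^{(n)})$, then
\[
\sum_n\big(f(x^{(n)})-\inf f\big)^{\beta/(3d)}=\infty .
\]
\end{corollary}
\begin{proof}
(i) Suppose that a block update changes a factor by $\Delta$ and the fitted tensor by $\Delta\X$. By its optimality condition, it decreases $f$ by $\lambda_n\|\Delta\|^2+\frac12\|\Delta\X\|^2$. If the stated rate held, the Cauchy--Schwarz inequality would bound the sum of $\|\Delta\X\|$ over the sweeps $2^j\le n<2^{j+1}$ by $O(2^{-j\eta/2})$. The fitted tensors would then have finite total variation and converge to the degenerate limit point. Each block update is a segment on which $\Phi$ is affine, so this contradicts Theorem~\ref{barrier} with $d=\kappa=1$.

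(ii) We may assume that $f(x^{(n)})\to\inf f$. Consider the compact semialgebraic set of tensors $\X$ of border rank at most $r$ with $\frac12\|\T-\X\|^2\le\inf f+1$. On this set, $\frac12\|\T-\X\|^2-\inf f$ vanishes only at $\X^*$. The {\L}ojasiewicz inequality for continuous semialgebraic functions \cite{dries} gives $c,\beta>0$ such that
\[
\|\Phi(x)-\X^*\|\le c\,(f(x)-\inf f)^\beta\qquad\text{whenever } f(x)\le\inf f+1.
\]
Hence $\Phi(x^{(n)})\to\X^*$, and $\delta_n\le2c\,(f(x^{(n)})-\inf f)^\beta$ for large $n$. Apply Theorem~\ref{barrier} with $\kappa=3d$.
\end{proof}

Part (ii) allows any search direction, such as a gradient, Gauss--Newton or extrapolation direction, as long as $f$ does not rise above its current value along the step. It does not cover steps that cross higher ground, such as the unguarded update of \cite{wang}.

The hypothesis of (ii) holds on a set of positive measure. For $r=2$, a tensor of border rank at most two with a matricization of rank at most one is a vector times a matrix of rank at most two. So the condition on the matricizations is automatic. Nearest points in a closed set are unique almost everywhere, because the distance function is differentiable almost everywhere. Thus (ii) applies to almost every tensor without a best rank-two approximation, and these tensors have positive measure when $I,J,K\ge2$ \cite{silva}.

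\section{Global and quadratic convergence}
We call a set or a map \emph{tame} if it is globally subanalytic. Semialgebraic maps are tame, and so are restrictions of analytic maps on $\R^N$ to compact balls. Tameness is preserved by Boolean operations, projections, compositions, derivatives, infima and suprema. We use the following facts \cite{dries0,dries}.

\begin{proposition}\label{tame}
\begin{enumerate}
\item[(i)] A tame subset of $\R$ is a finite union of points and intervals.
\item[(ii)] If a tame subset of $(0,1]\times\R^N$ has discrete fibers over all small $\lambda$, then over some interval $(0,\lambda_0]$ it is a finite union of graphs of tame maps.
\item[(iii)] For small $\lambda>0$, a tame function $u(\lambda)$ is the sum of a convergent Puiseux series $\sum_{j\ge j_0}c_j\lambda^{j/p}$, with $j_0\in\mathbb Z$ and $p\in\mathbb N$.
\end{enumerate}
\end{proposition}

By (iii), for some integer $b$ and all small $\lambda$ we have $|u|\le\lambda^{-b}$. Likewise $u\ge\lambda^b$ if $u$ is positive, and $|u|\le\lambda^{1/b}$ if $u$ tends to zero. We also use a theorem of Kurdyka, Orro and Simon \cite{kos}.

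\begin{proposition}\label{kos}
Let $f$ be a real polynomial. Only finitely many real numbers are limits of $f(x^{(k)})$ along sequences with $(1+\|x^{(k)}\|)\|\nabla f(x^{(k)})\|\to0$.
\end{proposition}

The first lemma says that, however singular $f$ is, a generic center makes the regularized problems only polynomially ill-conditioned in $1/\lambda$. Let $\Omega_\lambda$ be the compact set $\{x:F_\lambda(x)\le f(z)\}$.

\begin{lemma}\label{branches}
For almost every $z$ there are integers $a,p\ge1$, a number $\lambda_0\in(0,1/2]$, and finitely many analytic maps $\xi:(0,\lambda_0]\to\R^N$, called branches, whose values at $\lambda$ are the critical points of $F_\lambda$ in $\Omega_\lambda$. For each branch, the limit $\Theta_\xi=\lim_{\lambda\to0}\Theta(\xi(\lambda))$ exists. With $v(\lambda)=F_\lambda(\xi(\lambda))$, the following hold for $0<\lambda\le\lambda_0$.
\begin{enumerate}
\item[(i)] We have $\lambda\xi(\lambda)=G(\lambda^{1/p})$, where $G$ is holomorphic near the disc $|\zeta|\le\lambda_0^{1/p}$ and $\|G\|\le1$ on that disc.
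\item[(ii)] We have $\|\xi'(\lambda)\|\le\lambda^{-a}$ and $v(\lambda)-v(\lambda^2)\ge\lambda^a$. On the unit ball about $\xi(\lambda)$ we have $\|\nabla^2F_\lambda\|\le\lambda^{-a}$.
\item[(iii)] If $\|y-\xi(\lambda)\|\le\lambda^a$, then
\[
\|E_\lambda(y)-\xi(\lambda)\|\le\lambda^{-a}\|y-\xi(\lambda)\|^2,\qquad
\|\Theta(y)-\Theta_\xi\|+\lambda\|y-z\|^2\le\lambda^{1/a}.
\]
\item[(iv)] If $x\in\Omega_\lambda$ and $\|\nabla F_\lambda(x)\|\le\lambda^a$, then $\|x-\xi(\lambda)\|\le\lambda^{-a}\|\nabla F_\lambda(x)\|$ for some branch $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Choice of $z$.} Put $\Psi_\lambda(x)=x+\nabla f(x)/\lambda$. Then $\nabla F_\lambda=\lambda(\Psi_\lambda-z)$, so $F_\lambda$ has a critical point with singular Hessian exactly when $z$ is a critical value of $\Psi_\lambda$. The set of such pairs $(z,\lambda)$ is $\sigma$-compact. By Sard's theorem, its section at each fixed $\lambda$ is null. By Fubini's theorem, its section at almost every fixed $z$ is null. We fix such a $z$ with $\nabla f(z)\ne0$, which excludes only a further null set.

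The set of $\lambda\in(0,1]$ for which $\Omega_\lambda$ contains a critical point with singular Hessian is tame and null, hence finite. So for small $\lambda$ all critical points in $\Omega_\lambda$ are nondegenerate and isolated. Proposition~\ref{tame} gives finitely many branches, with Puiseux series that have a common denominator $p$. In what follows we decrease $\lambda_0$ finitely many times.

\emph{Behavior at $\lambda=0$.} Since $\xi(\lambda)$ is critical,
\[
v'(\lambda)=\frac12\|\xi(\lambda)-z\|^2 .
\]
This is positive because $\nabla F_\lambda(z)=\nabla f(z)\ne0$. Thus $v(\lambda)-v(\lambda^2)$ is a positive tame function. Also $0\le v\le f(z)$, so $v'$ is integrable and its leading Puiseux exponent exceeds $-1$. Hence
\begin{equation}\label{penalty}
\lambda\|\xi(\lambda)-z\|^2\to0 .
\end{equation}
In particular $\lambda\xi(\lambda)\to0$. Its series therefore contains only positive powers, and (i) follows. The tame map $\Theta(\xi(\lambda))$ is bounded because $f(\xi(\lambda))\le f(z)$, so it has a limit $\Theta_\xi$. Put
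\[
\omega_\lambda(y)=\|\Theta(y)-\Theta_\xi\|+\lambda\|y-z\|^2.
\]
By (\ref{penalty}), $\omega_\lambda(\xi(\lambda))\to0$.

\emph{Polynomial bounds.} By Lemma~\ref{basic}, the following are finite tame functions of $\lambda$:
\begin{itemize}
\item the norms of $\xi'(\lambda)$, $\nabla^2F_\lambda(\xi(\lambda))^{-1}$ and $(\mathbf I-S_\lambda'(\xi(\lambda)))^{-1}$;
\item the largest norms of $S_\lambda'$, $S_\lambda''$, $\nabla^2F_\lambda$ and $\nabla^3F_\lambda$ on the closed unit ball about $\xi(\lambda)$, and the Lipschitz constant of $\omega_\lambda$ on that ball.
\end{itemize}
Choose an integer $b\ge1$ such that, for all branches and all small $\lambda$, these are at most $\lambda^{-b}$, and moreover $v(\lambda)-v(\lambda^2)\ge\lambda^b$ and $\omega_\lambda(\xi(\lambda))\le\lambda^{1/b}$. Let $a\ge(8N+9)b$. Then (ii) holds. The first inequality in (iii) follows from Theorem~\ref{local} with $\Lambda=\lambda^{-b}$. The second holds for small $\lambda$ because $\omega_\lambda(y)\le\lambda^{1/b}+\lambda^{a-b}$.

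For (iv), suppose first that $e=\|x-\xi(\lambda)\|\le\lambda^{2b}$ for some branch. Taylor's formula gives
\[
\|\nabla F_\lambda(x)\|\ge\lambda^be-\tfrac12\lambda^{-b}e^2\ge\tfrac12\lambda^be\ge\lambda^ae .
\]
The points of $\Omega_\lambda$ at distance at least $\lambda^{2b}$ from all the $\xi(\lambda)$ form a compact set on which $\nabla F_\lambda\ne0$. The minimum of $\|\nabla F_\lambda\|$ on this set, taken to be $1$ if the set is empty, is a positive tame function of $\lambda$. It exceeds $\lambda^a$ if $a$ is large and $\lambda$ is small. This proves (iv).
\end{proof}

The second lemma shows that a single level works for all $\tau\le1/4$.

\begin{lemma}\label{jump}
In the setting of Lemma~\ref{branches}, suppose that
\begin{equation}\label{level}
p\mid\ell,\qquad\ell\ge4a+8,\qquad(3/4)^\ell\le\lambda_0 .
\end{equation}
Let $0<\tau\le1/4$ and $\lambda=\tau^\ell$, and suppose that $\|x-\xi(\lambda)\|\le\lambda^{\ell-a}$ for a branch $\xi$. Then the point $y$ computed in Steps 3 and 4 satisfies (\ref{test}), and $\|y-\xi(\lambda^2)\|\le(\lambda^2)^{\ell-a}$.
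\end{lemma}
\begin{proof}
Note that $\lambda\le4^{-\ell}\le\lambda_0$. We first claim that, for $\lambda^2\le\mu\le\lambda$,
\begin{equation}\label{correct}
\|u-\xi(\mu)\|\le\lambda^{2a+1}\quad\Longrightarrow\quad\|E_\mu^q(u)-\xi(\mu)\|\le\lambda^{2a+2\ell^3}.
\end{equation}
Indeed, $\mu^a\ge\lambda^{2a}$. By Lemma~\ref{branches}(iii), each update replaces the scaled error $\lambda^{-2a}\|u-\xi(\mu)\|$ by at most its square. The scaled error is initially at most $\lambda$, and $2^q\ge2\ell^3$.

\emph{The samples.} Since $\ell^3\lambda\le\ell^34^{-\ell}\le1$, we have
\[
0\le\lambda-\mu_i=\lambda\big(1-(1-i\lambda^\ell)^\ell\big)\le\ell^3\lambda^{\ell+1}\le\lambda^\ell .
\]
So $\lambda^2\le\mu_i\le\lambda$, and Lemma~\ref{branches}(ii) gives
\[
\|x-\xi(\mu_i)\|\le\lambda^{\ell-a}+\lambda^{\ell-2a}\le\lambda^{2a+1}.
\]
By (\ref{correct}), $\|u_i-\xi(\mu_i)\|\le\lambda^{2\ell^3}$.

\emph{The extrapolation.} Put $g(t)=G(t^{\ell/p})$. By (\ref{level}), $g$ is holomorphic near the disc $|t|\le3/4$ and bounded by one on it. For real $0<t\le3/4$ it equals $t^\ell\xi(t^\ell)$. Let $Q$ be the polynomial of degree less than $m$ that interpolates $g$ at the $t_i$. Hermite's formula reads
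\[
g(\tau^2)-Q(\tau^2)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3/4}\frac{g(\zeta)}{\zeta-\tau^2}\prod_{i=0}^{m-1}\frac{\tau^2-t_i}{\zeta-t_i}\,d\zeta .
\]
Here $|\tau^2-t_i|\le\tau$, while $|\zeta-t_i|$ and $|\zeta-\tau^2|$ are at least $1/2$. Since $2\tau\le\tau^{1/2}$ and $m=\ell^2$,
\[
\|g(\tau^2)-Q(\tau^2)\|\le2(2\tau)^m\le2\lambda^{\ell/2}.
\]
Distinct nodes are at least $\tau\lambda^\ell$ apart, so each Lagrange basis polynomial has modulus at most $\lambda^{-\ell(m-1)}$ at $\tau^2$. Using $m\lambda^\ell\le1$, we obtain
\[
\|P(\tau^2)-Q(\tau^2)\|\le m\lambda^{-\ell(m-1)}\lambda^{2\ell^3}\le\lambda^{\ell^3}.
\]
As $g(\tau^2)=\lambda^2\xi(\lambda^2)$, it follows that
\[
\|P(\tau^2)/\lambda^2-\xi(\lambda^2)\|\le3\lambda^{\ell/2-2}\le\lambda^{\ell/2-3}\le\lambda^{2a+1}.
\]
Now (\ref{correct}) with $\mu=\lambda^2$ yields
\begin{equation}\label{landing}
\|y-\xi(\lambda^2)\|\le\lambda^{2a+2\ell^3}\le(\lambda^2)^{\ell-a}.
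\end{equation}

\emph{The test.} By (\ref{landing}) and Lemma~\ref{branches}(ii), $\|\nabla F_{\lambda^2}(y)\|\le\lambda^{2\ell^3}\le\lambda^{2\ell}$. Taylor's formula at the critical points $\xi(\lambda)$ and $\xi(\lambda^2)$ gives
\[
F_\lambda(x)-F_{\lambda^2}(y)\ge v(\lambda)-v(\lambda^2)-\tfrac12\lambda^{2\ell-3a}-\tfrac12\lambda^{4\ell^3}\ge\lambda^a-\lambda^{2\ell-3a}\ge0 .
\]
Finally, Lemma~\ref{branches}(iii) applies to $x$ at $\lambda$ and to $y$ at $\lambda^2$. Hence
\[
\|\Theta(y)-\Theta(x)\|+\lambda^2\|y-z\|^2\le\lambda^{1/a}+\lambda^{2/a}\le2\tau^4\le\tau.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\T$ and $r$ be arbitrary. For almost every starting point $z$, Algorithm 1 restarts only finitely often. Let $\ell$ be the final level, let $x^{(0)}$ be the point produced by the last restart, and let $x^{(1)},x^{(2)},\dots$ be the subsequent iterates. Each of these costs at most $(\ell^2+1)\lceil\log_2(2\ell^3)\rceil(N+1)$ sweeps. With $\varepsilon_k=4^{-2^k}$, the following hold.
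\begin{enumerate}
\item[(i)] There is a tensor $\X^*$ of border rank at most $r$, with $\frac12\|\T-\X^*\|^2\le f(z)$, such that
\[
\|\Phi(x^{(k)})-\X^*\|\le2\varepsilon_k .
\]
\item[(ii)] For $k\ge1$ we have $(1+\|x^{(k)}\|)\|\nabla f(x^{(k)})\|\le4(1+\|z\|)\varepsilon_{k-1}$. The limit satisfies
\[
(T_{(j)}-X^*_{(j)})(X^*_{(j)})^T=0,\qquad j=1,2,3.
\]
\item[(iii)] Either $\|x^{(k)}-x^*\|=O(\varepsilon_k)$ for a critical point $x^*$ of $f$, or $\|x^{(k)}\|\to\infty$ and $x^{(k)}/\|x^{(k)}\|$ converges.
\item[(iv)] There is $\sigma>0$, depending only on $\T$ and $r$, such that if $f(z)<\inf f+\sigma$, then $\X^*$ is a best approximation of $\T$ of border rank at most $r$, and $f(x^{(k)})-\inf f=O(\varepsilon_k)$.
\end{enumerate}
In particular, $\X^*$ is approximated to accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ sweeps, with a constant that depends on $\T$, $r$ and $z$.
\end{theorem}
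\begin{proof}
Take $z$ as in Lemma~\ref{branches}, and let $\ell_*$ be the least integer that satisfies (\ref{level}). Suppose that the algorithm reaches the level $\ell_*$. After that restart, $x\in\Omega_\lambda$ by (\ref{invariant}), and $\|\nabla F_\lambda(x)\|\le\lambda^{\ell_*}$. Lemma~\ref{branches}(iv) gives a branch with $\|x-\xi(\lambda)\|\le\lambda^{\ell_*-a}$. By Lemma~\ref{jump} and induction, every later iteration is accepted. So the level never exceeds $\ell_*$, and there is a last restart.

The final level may be smaller than $\ell_*$, but in any case (\ref{test}) holds at every iteration after the last restart. Let $\tau_k$ be the value of $\tau$ at $x^{(k)}$. Then $\tau_{k+1}=\tau_k^2$, so $\tau_k\le\varepsilon_k$. By (\ref{test}), $\Theta(x^{(k)})$ converges to a limit $\Theta^*$, and
\begin{equation}\label{cauchy}
\|\Theta(x^{(k)})-\Theta^*\|\le\sum_{j\ge k}\tau_j\le2\varepsilon_k .
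\end{equation}
The first component of $\Theta$, together with (\ref{invariant}), gives (i).

For (ii), let $k\ge1$, $\lambda=\tau_k^\ell$ and $\rho=\|x^{(k)}-z\|$. By (\ref{test}), $\|\nabla f(x^{(k)})\|\le\lambda(1+\rho)$ and $\lambda\rho^2\le\tau_{k-1}$. Thus
\[
(1+\|x^{(k)}\|)\|\nabla f(x^{(k)})\|\le(1+\|z\|)\lambda(1+\rho)^2\le4(1+\|z\|)\tau_{k-1}.
\]
By (\ref{unfold}), $\nabla_Af(x)A^T=(X_{(1)}-T_{(1)})X_{(1)}^T$ for $\X=\Phi(x)$. The left side tends to zero along $x^{(k)}$. This gives the identity for $j=1$, and the other two follow in the same way.

For (iii), the map $x\mapsto x/(1+\|x\|)$ is a bijection onto the open unit ball with a locally Lipschitz inverse. If the second component of $\Theta^*$ lies in the open ball, (\ref{cauchy}) and (ii) give the first alternative. If it lies on the unit sphere, the second alternative holds.

For (iv), the value $\frac12\|\T-\X^*\|^2$ belongs by (ii) to the finite set in Proposition~\ref{kos}. Choose $\sigma$ so that this set misses the interval $(\inf f,\inf f+\sigma)$. If $f(z)<\inf f+\sigma$, the value must equal $\inf f$. The rate follows from (i).
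\end{proof}

The identities in (ii) say that the residual is orthogonal to every first-order change of $\X^*$ under linear transformations of the three modes. If $\X^*=\Phi(x)$ and the factors have full column rank, they are equivalent to $\nabla f(x)=0$. Part (iv) applies in particular to the tensors in Corollary~\ref{slow}(ii), on which descent along segments cannot even converge linearly.

No method based on rational arithmetic can improve the order $\log\log(1/\varepsilon)$ for all tensors. Starting from finitely many rational numbers, $n$ arithmetic operations produce denominators of size at most $c^{2^n}$. The best rank-one approximation of the $2\times2\times1$ tensor with rows $(1,1)$ and $(1,0)$ has an entry $1/\sqrt5$. This number differs from every fraction with denominator $h$ by at least a constant times $h^{-2}$.

The proof used little about the canonical format, and it gives the following more general result.

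\begin{theorem}\label{general}
(i) Let $\Phi$ be a nonconstant polynomial map between Euclidean spaces that is affine in each of finitely many blocks of variables. Let $f=\frac12\|\T-\Phi\|^2$, and let $S_\lambda$ minimize $F_\lambda$ over the blocks in turn. Then Theorem~\ref{main} holds, apart from the identities for the matricizations, with the closure of $\Phi(\R^N)$ in place of the tensors of border rank at most $r$.

(ii) Let $f:\R^N\to\R$ be real-analytic with bounded sublevel sets, and let $L$ bound $\|\nabla^2f\|$ on $\{f\le f(z)\}$. Run Algorithm 1 with
\[
S_\lambda(x)=x-\frac{\nabla F_\lambda(x)}{L+1},\qquad\Theta(x)=x .
\]
For almost every $z$ there are finitely many restarts, and $\|x^{(k)}-x^*\|\le2\varepsilon_k$ for a critical point $x^*$ with $f(x^*)\le f(z)$. Thus accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations of $f$ and $\nabla f$.
\end{theorem}
\begin{proof}
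In (i), each subproblem is again a $\lambda$-strongly convex quadratic with polynomial coefficients. Lemma~\ref{basic} and the arguments of this section apply unchanged.

In (ii), subtract $\min f$ so that $f\ge0$. On the sublevel set $\Omega_\lambda$ we have $\|\nabla^2F_\lambda\|\le L+1$, so the usual descent estimate gives Lemma~\ref{basic}(i) for $x\in\Omega_\lambda$. Lemma~\ref{basic}(ii) holds because $\mathbf I-S'_\lambda=\nabla^2F_\lambda/(L+1)$. All the sets $\Omega_\lambda$ and their unit neighborhoods lie in one compact ball, on which $f$ and its derivatives are tame and $\Theta$ is bounded. So Lemmas~\ref{branches} and~\ref{jump} hold with the same proofs. The proof of Theorem~\ref{main} then gives finitely many restarts, the estimate (\ref{cauchy}), and $\nabla f(x^{(k)})\to0$.
\end{proof}

Part (i) covers tensors of any order, the Tucker and tensor network formats, and the fit to the observed entries in tensor completion.

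\section{Conclusions and future outlook}
Slow asymptotic convergence in tensor approximation is a property of the methods in use. At a degenerate limit it cannot be avoided by tuning the regularization parameter of RALS, or by choosing better directions for descent along segments. It disappears for every tensor once the center is fixed and the vanishing parameter is used as an extrapolation variable, with Aitken--Steffensen updates as the corrector.

Like the KL estimates that it improves, our result is asymptotic. We have not bounded the cost of the initial phase or the final level uniformly in $\T$, so long transient swamps are not excluded. The analysis assumes exact arithmetic, and the closely spaced nodes in Step 3 would require extended precision. We report no numerical experiments. It remains to find a well-conditioned choice of nodes with the same guarantee, and to decide how much of the guarantee holds for the cheaper matrix update of \cite{wang}, which our theorem does not cover.

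\appendix
\section{Local convergence rate of the Aitken--Steffensen update}
We prove that the update (\ref{aitken}) converges quadratically without any independence assumption on the differences. For Lemma~\ref{branches} it is essential that the constant is polynomial in the bound $\Lambda$ below. The comparison with the characteristic polynomial is the classical argument in this subject \cite{jbilou}. The regularization supplies the bound on the weights that is otherwise assumed.

\begin{theorem}\label{local}
Let $S:\R^N\to\R^N$ be twice continuously differentiable, with $S(\xi)=\xi$ and $\mathbf J=S'(\xi)$. Let $\Lambda\ge2$ bound $\|(\mathbf I-\mathbf J)^{-1}\|$, and let it bound $\|S'\|$ and $\|S''\|$ on the closed unit ball about $\xi$. Define $E$ from $S$ as in (\ref{aitken}). If $\|y-\xi\|\le\Lambda^{-(8N+9)}$, then
\[
\|E(y)-\xi\|\le\Lambda^{8N+9}\|y-\xi\|^2 .
\]
\end{theorem}
\begin{proof}
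We may assume that $\xi=0$ and $e=\|y\|>0$. By induction, $\|y_j\|\le\Lambda^je\le1$ for $j\le N+1$. Taylor's formula gives
\begin{equation}\label{taylor}
y_{j+1}=\mathbf Jy_j+\rho_j,\qquad\|\rho_j\|\le\tfrac12\Lambda^{2j+1}e^2\qquad(0\le j\le N).
\end{equation}
In particular $\Delta_0=(\mathbf J-\mathbf I)y+\rho_0$, so
\begin{equation}\label{first}
\Lambda^{-2}e\le\Lambda^{-1}e-\tfrac12\Lambda e^2\le\|\Delta_0\|\le(\Lambda+1)e\le\Lambda^2e .
\end{equation}
Iterating (\ref{taylor}), we find
\[
\|y_j-\mathbf J^jy\|\le\tfrac12\sum_{i<j}\Lambda^{j-1-i}\Lambda^{2i+1}e^2\le\tfrac12\Lambda^{2j}e^2.
\]
Consequently
\begin{equation}\label{differences}
\|\Delta_j-\mathbf J^j(\mathbf J-\mathbf I)y\|\le\Lambda^{2N+2}e^2\qquad(0\le j\le N).
\end{equation}

Let $\nu_1,\dots,\nu_N$ be the eigenvalues of $\mathbf J$, and define real weights by
\[
\sum_{j=0}^Nw_j^*t^j=\prod_{i=1}^N\frac{t-\nu_i}{1-\nu_i}.
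\]
They sum to one, and $\sum_jw_j^*\mathbf J^j=0$ by the Cayley--Hamilton theorem. Since $|1-\nu_i|\ge1/\Lambda$ and $1+|\nu_i|\le2+|1-\nu_i|$,
\[
\sum_j|w_j^*|\le\prod_i\frac{1+|\nu_i|}{|1-\nu_i|}\le(1+2\Lambda)^N\le\Lambda^{3N}.
\]
By (\ref{first}) and (\ref{differences}), the square root of the objective in (\ref{aitken}) at $w^*$ is at most
\[
\Lambda^{3N}(\Lambda^{2N+2}+\Lambda^4)e^2\le\Lambda^{5N+3}e^2.
\]
The minimizer $w$ does at least as well. With the lower bound in (\ref{first}), this gives
\[
\Big\|\sum_jw_j\Delta_j\Big\|\le\Lambda^{5N+3}e^2,\qquad
\sum_j|w_j|\le\sqrt{N+1}\,\Lambda^{5N+7}\le\Lambda^{6N+7}.
\]
Finally, (\ref{taylor}) shows that $(\mathbf J-\mathbf I)E(y)=\sum_jw_j\Delta_j-\sum_jw_j\rho_j$. Hence
\[
\|E(y)\|\le\Lambda\big(\Lambda^{5N+3}+\tfrac12\Lambda^{8N+8}\big)e^2\le\Lambda^{8N+9}e^2.\qedhere
\]
\end{proof}

\end{document}
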